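# HOW WEAK A HORMONE PULSE CAN SELECTIVE SMOOTHING RECOVER? A SHARP THRESHOLD AND THE EFFICIENCY π²/8

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hormone pulse times can be proposed by diffusing a concentration profile, more slowly where it rises, and recording the local minima that remain. We ask when one of the resulting sets is the true one, and whether slowing the diffusion helps. The setting is a strictly declining stretch of the profile, observed at $n$ times with independent Gaussian errors and carrying finitely many pulses on the scale $(\log n/n)^{1/3}$. For every Lipschitz one-sided diffusivity of the class defined in Section 2, we prove a sharp threshold for recovery. If the scale parameter of the diffusivity is the largest observed slope, as Chattopadhyay, Keenan and Veldhuis proposed, the threshold is exactly that of the heat equation. If the scale parameter tends to zero after $n\to\infty$, the efficiency relative to the heat equation tends to $\pi^2/8$ for instantaneous pulses. For such pulses on a linear decline, no diffusivity in the class has efficiency above $9\pi/(16\sqrt2)<5/4$. For rectangular bursts the limiting efficiency is explicit, and it tends to $1/\pi$ as the secretion rate approaches the rate of decline. The proofs rest on an interior estimate that is uniform in the diffusivity and applies to white-noise data.

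*Key words and phrases.* Pulse detection, nonlinear diffusion, relative efficiency, Stefan problem.

## 1. Introduction.

Pituitary hormones enter the blood in bursts, and between bursts their concentration falls. A large burst is obvious in a sampled profile. A weak one is only a brief interruption of the decline, and assay error produces many such interruptions. Chattopadhyay, Keenan and Veldhuis [6] separate the two by evolving the profile under

$$u_s=g(u_t/c)\,u_{tt},\qquad g(y)=(1+y_+)^{-2}.\tag{1.1}$$

Here $t$ is the time of observation, $s$ is the time of the algorithm, and $c$ is the largest slope in the data. Their equation is a one-sided relative of that of Perona and Malik [18]. As $s$ grows, local minima disappear, and the successive sets of survivors form a collection $\mathbb T$ of candidate pulse sets. They place a posterior distribution on $\mathbb T$ and the kinetic parameters, and prove that their sampler converges to it.

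That posterior cannot find a pulse set which is absent from $\mathbb T$. For the true set to be present, the weakest true pulse must outlive the strongest false one. Slowing the diffusion on rises protects both kinds of pulse, so it is not clear that anything is gained. In this paper we determine the outcome of the competition for weak pulses on a decline, with Gaussian errors of variance $\sigma^2$.

We show that pulses on the scale $\ell$ are recovered when $n/\log n$ exceeds $2\sigma^2/(3\kappa\ell^3)$ by a fixed factor, and are not recovered when it falls short by a fixed factor (Theorem 4.3). The constant $\kappa$ combines the lifetime of a noiseless pulse with the least noise energy that can sustain a false one. A ratio of two values of $\kappa$ is therefore a relative efficiency.

We then evaluate $\kappa$ (Table 1, in Section 5). With the tuning of [6], it equals its value for the heat equation. As $c\downarrow0$, false pulses become cheaper by exactly the factor $\pi$, while instantaneous true pulses live $\pi^2/4$ times longer. The net efficiency for such pulses is $(\pi^2/4)^{3/2}/\pi=\pi^2/8$. On a linear decline this is within 1.3% of a bound that holds for every diffusivity in our class. For slow bursts, the same choice of $c$ is worse than linear smoothing.

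Ranking features by their persistence under linear smoothing goes back to Witkin [21]. The corresponding statistical theory includes the critical bandwidths of Silverman [19], Mammen, Marron and Fisher [14], and Bowman, Jones and Gijbels [4], and the scale-space analysis of Chaudhuri and Marron [7]. Dümbgen and Spokoiny [10] obtained exact constants for multiscale tests of shape, built from linear statistics. Among nonlinear methods, Davies and Kovac [9] proved that the taut string estimates local extremes consistently, and Minami [16] gave risk bounds for nearly-isotonic regression. Arias-Castro and Donoho [2] compared median and linear filtering of edges at the level of rates. Deterministic equations of the form (1.1) are studied by Barenblatt and Vázquez [3]. To our knowledge, no sharp recovery threshold or efficiency constant has been obtained for (1.1), or for any other gradient-dependent diffusion of noisy data.

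The next section describes the model.

## 2. Weak pulses during elimination.

### 2.1. The putative pulse sets.

Throughout, $g:\mathbb R\to(0,1]$ is any Lipschitz, nonincreasing function with $g=1$ on $(-\infty,0]$ and $g(\infty)=0$. The *tuning* $c$ lies in $(0,\infty]$, and $c=\infty$ gives the heat equation. In the notation of [6], $c=C_2$, and $C_1$ has been absorbed into $s$. That paper keeps slopes below $C_2$ so that $yg(y)$ is nondecreasing. Since (1.1) is not in divergence form, it is parabolic without this restriction, and we allow any $c$.

Given observations $Y_i$ at times $i/n$, $0\le i\le n$, let $Y$ be their linear interpolant. Let $u$ solve $u_s=g(u_t/c_n)u_{tt}$ on $[0,1]$, starting from $Y$, with the end values held fixed. The tuning $c_n$ may depend on the data. We assume that

$$c_n\to c\in(0,\infty]\quad\text{in probability.}$$

Fix a compact interval $J\subset(0,1)$, and let $\mathcal T(s)$ be the set of local minima of $u(\cdot,s)$ that lie in $J$. Minima move under the flow, and we record each at its current position.

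### 2.2. A model for the concentrations.

Let $f$ be bounded on $[0,1]$ and continuously differentiable near $J$, with $f'=-L<0$ there. Thus $J$ is a phase of net elimination, and large pulses may occur outside it. Fix $m\ge1$ distinct times $T_1,\dots,T_m$ in the interior of $J$. The data are

$$Y_i=f_n(i/n)+\sigma\epsilon_i,\qquad f_n(t)=f(t)+\ell\sum_{j=1}^m G_j\Big(\frac{t-T_j}{\ell}\Big),\tag{2.1}$$

where the $\epsilon_i$ are independent standard normal variables.

Each *waveform* $G_j$ is a positive multiple $\mu_j$ of the distribution function of a point mass at $0$ or of a unimodal density. The generalized Gamma waveforms of [6] are included. We call a pulse *instantaneous* in the case of a point mass. The scale $\ell=\ell_n$ satisfies

$$\frac{2\sigma^2\log n}{3n\ell^3}\longrightarrow\eta\in(0,\infty).\tag{2.2}$$

Clearance of the weak pulses themselves would add to $f_n$ a term with Lipschitz constant $O(\ell)$, which affects none of the arguments.

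The tuning of [6] is $c_n=n\max_i(Y_{i+1}-Y_i)$. Under (2.1) it tends to $c=\infty$.

**DEFINITION 2.1.** *Recovery* occurs if, for some $s\in(0,\ell]$, the set $\mathcal T(s)$ has exactly $m$ points, one within $\ell\log n$ of each $T_j$.

The relevant values of $s$ will be of order $\ell^2$. The much larger horizon $\ell$ only prevents minima from drifting in from outside the declining stretch.

## 3. Selective smoothing of rough data.

### 3.1. Continuity of the flow.

Put $\Phi_c(y)=\int_0^y g(z/c)\,dz$ and $\Phi_0(y)=\min(y,0)$. Then $\Phi_c$ depends continuously on $c\in[0,\infty]$, locally uniformly in $y$. We work with a primitive of the profile on the whole line:

$$U_s=\Phi_c(U_{xx}),\qquad U(\cdot,0)=U_0.\tag{3.1}$$

For $c=0$ this is a one-phase Stefan problem, related to the convexifying flow of Vese [20]. Write $u=U_x$, $v=U_{xx}$, and let $q=U_s$ be the *flux*.

If $c>0$ and $U_0''$ is bounded, the equation is uniformly parabolic on the range of $U_0''$. Standard theory [12] gives a unique solution with $v$ between the bounds of $U_0''$. For $s>0$, both $u$ and $q$ are locally of class $C^{2+\alpha,1+\alpha/2}$. We call these solutions *classical*. For them, $q$ has the sign of $v$, and

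$$u_s=q_x,\qquad v_s=q_{xx},\qquad q_s=a\,q_{xx},\qquad a=g(v/c)\in(0,1].\tag{3.2}$$

In particular, every convex solution of the heat equation is a supersolution of the equation for $q$.

The noise will be controlled only through $U$, whereas pulses are read from the sign of $U_{xx}$. The following estimate bridges these two derivatives.

**LEMMA 3.1.** Let $R>0$ and $0<s_0<S$. If a classical solution satisfies $|U|\le A$ on $[-R-1,R+1]\times(0,S]$, then

$$\sup_{s_0\le s\le S}\int_{-R}^R(q^2+q_x^2)\,dx+\int_{s_0}^S\!\int_{-R}^R q_s^2\,dx\,ds\le CA^2,$$

where $C$ depends only on $R,s_0,S$.

*Proof.* Choose smooth cutoffs $\chi_1,\chi_2,\chi_3$ with values in $[0,1]$ and supports in $(-R-1,R+1)$. Let each equal $1$ on the support of the next, and let $\chi_3=1$ on $[-R,R]$. Put $B(y)=\int_0^y\Phi_c$. Since $0\le\Phi_c'\le1$ and $\Phi_c(y)=y$ for $y\le0$,

$$v_-^2\le q^2\le qv,\qquad q^2/2\le B(v)\le qv.$$

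Let $E=\int\chi_1^4u^2$, $F=\int\chi_1^2u^2$ and $D=\int\chi_1^4qv$. Integration by parts gives

$$E'=-2D-8\int\chi_1^3\chi_1'uq\le -D+CF,\qquad F=-\int\chi_1^2Uv+\tfrac12\int(\chi_1^2)''U^2.$$

Now $-Uv=-(U+A)v+Av\le2Av_-+Av$, and $\int\chi_1^2v=\int(\chi_1^2)''U\le CA$. Hence

$$E\le F\le CA\sqrt D+CA^2.$$

It follows that

$$E'\le-\tfrac12D+CA^2\qquad\text{and}\qquad E'\le-\frac{E^2}{CA^2}+CA^2.$$

The second inequality gives $E(s)\le CA^2(1+1/s)$, whatever the initial value. The first then gives $\int_{s_0/4}^SD\le CA^2$.

Next,

$$\frac d{ds}\int\chi_2^2B(v)=\int\chi_2^2qq_{xx}\le-\tfrac12\int\chi_2^2q_x^2+CD,\qquad\int\chi_2^2B(v)\le D.$$

Integrate from a time in $(s_0/4,s_0/2)$ at which $D\le CA^2$. This bounds $\sup_{s_0/2\le s\le S}\int\chi_2^2q^2$ and $\int_{s_0/2}^S\int\chi_2^2q_x^2$ by $CA^2$.

Finally, $q_{xx}q_s\ge q_s^2$ by (3.2), so

$$\frac d{ds}\int\chi_3^2q_x^2=-2\int(\chi_3^2q_x)_x\,q_s\le-\int\chi_3^2q_s^2+4\int(\chi_3')^2q_x^2.$$

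Integrate from a time in $(s_0/2,s_0)$ at which $\int\chi_2^2q_x^2\le CA^2$. □

Let $\mathcal B$ be the Banach space of continuous functions that are $o(x^4)$ at infinity, with norm $\|U\|=\sup|U(x)|/(1+x^4)$.

**THEOREM 3.2.** The map $(c,U_0)\mapsto(U,q)$ extends continuously from classical solutions to $[0,\infty]\times\mathcal B$. Here $U(\cdot,s)$ converges in $\mathcal B$, uniformly for bounded $s$, and $q=U_s$ converges locally uniformly on $\mathbb R\times(0,\infty)$.

*Proof.* The difference $Z=U-\tilde U$ of classical solutions with tunings $c,\tilde c$ satisfies

$$Z_s=bZ_{xx}+(\Phi_c-\Phi_{\tilde c})(\tilde U_{xx}),\qquad0<b\le1.\tag{3.3}$$

If $c=\tilde c$, the supersolution $e^{6s}(1+x^4)$ gives $\|Z(\cdot,s)\|\le e^{6s}\|Z(\cdot,0)\|$. If the data agree, then

$$|Z|\le s\sup\{|\Phi_c(y)-\Phi_{\tilde c}(y)|:|y|\le\sup|U_0''|\}.$$

Classical data are dense in $\mathcal B$. So whenever classical pairs $(c_k,U_0^k)$ converge in $[0,\infty]\times\mathcal B$, the solutions $U^k$ converge.

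By Lemma 3.1, the fluxes $q^k$ are locally bounded and uniformly Hölder continuous, with exponents $1/2$ in $x$ and $1/4$ in $s$. Each of their limit points is the distributional derivative $U_s$, so they converge locally uniformly. □

Let $p_s(x)=(4\pi s)^{-1/2}e^{-x^2/4s}$, and let $P_s$ be convolution with $p_s$. The following properties pass to the limit from classical solutions.

- The flow is a semigroup and commutes with translations and reflection. Adding an affine function to $U_0$ does not change $q$.
- We have $q\le U_{xx}$ as distributions, and $U(\cdot,s)\le P_sU_0$. If $c=0$, then $q\le0$.
- If $U$ is a solution with tuning $c/L$, then $L\beta^2U(x/\beta,s/\beta^2)$ is a solution with tuning $c$, for all $L,\beta>0$.

**LEMMA 3.3.** Let $U_0=-Lx^2/2+O(1+|x|)$ with $L>0$, and let $s_0>0$.

(i) There is no half-line on which $q(\cdot,s_0)\ge0$.

(ii) If $U(\cdot,s_0)$ is concave, then $q(x,s)<0$ for all $x$ and all $s>s_0$.

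(iii) If $c>0$ and $q(\cdot,s_0)\le0$, then $U(\cdot,s_0)$ is concave.

*Proof.* Since $U(\cdot,s_0)\le P_{s_0}U_0$, it tends to $-\infty$ quadratically and is convex on no half-line. This proves (i).

A concave member of $\mathcal B$ is a limit of concave classical data: continue it by tangent lines outside a large interval, and mollify. Such data evolve by the heat equation. As $U(\cdot,s_0)$ is not affine, (ii) follows.

For (iii), take classical approximations with the same $c$. Then $q^k(\cdot,s_0)\le o(1)$ locally uniformly, and so $v^k(\cdot,s_0)\le o(1)$. □

### 3.2. True and false pulses.

Let $K_\eta$ be the set of absolutely continuous $h$ with $h(0)=0$ and $\int (h')^2\le\eta$. Since $|h(x)-h(y)|\le\sqrt{\eta|x-y|}$, it is compact in $\mathcal B$.

**DEFINITION 3.4.** Let $c>0$. The *lifetime* of a waveform $G$ on the slope $-L$ is

$$\tau=\sup\{s>0:q(x,s)>0\text{ for some }x\},\qquad U_0=-\tfrac12Lx^2+\int_0^xG,$$

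with $\sup\emptyset=0$. The *cost of a false pulse* is

$$I(c)=\inf\Big\{\int (h')^2:\ h(0)=0,\ q(0,1)\ge0\text{ for }U_0=-\tfrac12x^2+h\Big\}.$$

When $h=0$ we have $q=-1$, so Theorem 3.2 shows that $I$ is bounded away from zero. Theorem 5.4 shows that it is finite. The lifetime is also finite. Indeed, rescaling by a large factor $\beta$ about any point turns the datum into $-Lx^2/2+O(|x|/\beta)$ plus an affine function, so $q(\cdot,\beta^2)\to-L$ uniformly.

**LEMMA 3.5.** Consider the noiseless pulse of Definition 3.4.

(i) For each $s>0$, $q(\cdot,s)$ is unimodal. For $s>\tau$ it is negative everywhere.

(ii) For $0<s<\tau$ it has exactly two zeros, both simple, and it is positive precisely between them.

(iii) If classical pairs $(c_k,U_0^k)$ converge to $(c,U_0)$, then $q^k(\cdot,s)\to q(\cdot,s)$ in $C^1$ near these zeros.

*Proof.* Approximate $U_0$ by $P_\varepsilon U_0$. Its second derivative is unimodal, because Gaussian convolution preserves unimodality (Ibragimov [11]).

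Classical solutions remain unimodal, by Sturm's argument (see Matano [15]). Suppose that $q-k$ had the signs $+,-,+$ at three points, for some constant $k$. By the maximum principle, each point is joined to the initial line by a path on which its sign persists. Paths of opposite sign cannot cross, so the same pattern would occur initially. Unimodality passes to the limit, and the rest of (i) is Lemma 3.3.

Let $s<\tau$. Lemma 3.3 gives a point $x_1$ with $q(x_1,s)>0$, and at least one zero on each side of it.

Near a zero $(x_0,s)$, the approximations solve $q_s=a_k(q)q_{xx}$ with $a_k(y)=g(\Phi_{c_k}^{-1}(y)/c_k)$. Because $c>0$, the $a_k$ are uniformly Lipschitz and bounded below near $y=0$. Lemma 3.1 and the interior Schauder estimates give (iii), and show that $q$ is a classical solution near $(x_0,s)$.

Suppose that $x_0>x_1$. By unimodality, $z=-q_x$ is nonnegative near $(x_0,s)$, where it is a weak solution of $z_s=(az_x)_x$. If $z(x_0,s)=0$, the strong maximum principle makes $z(\cdot,s)$ vanish near $x_0$. So the set of multiple zeros of $q(\cdot,s)$ in $[x_1,\infty)$ is open as well as closed. It omits $x_1$, and is therefore empty.

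Thus $q_x<0$ at every zero to the right of $x_1$, and there is only one such zero. The left side is treated in the same way. □

**LEMMA 3.6.** Let $c>0$, and consider the data $-Lx^2/2+h$ with $h\in K_\eta$.

(i) If $q(0,s)\ge0$ for some such $h$, then $L^2I(c/L)s^{3/2}\le\eta$.

(ii) If $L^2I(c/L)s^{3/2}<\eta$, then $q(0,s)>0$ for some such $h$.

*Proof.* Scaling to $L=s=1$ divides $\int(h')^2$ by $L^2s^{3/2}$, which proves (i).

Under (ii), scaling gives $s'>s$ and $h\in K_\eta$ with $q(0,s')\ge0$. By Lemma 3.3, $q(x_0,s)>0$ for some $x_0$. Replace $h$ by $h(x_0+\cdot)-h(x_0)$. The translated parabola differs from the original by an affine function. □

## 4. The recovery threshold.

Let $\tau_j$ be the lifetime of $G_j$ on the slope $-L(T_j)$, and put $\tau_*=\min_j\tau_j$. For $s<\tau_j$, let $x_j(s)$ be the left zero in Lemma 3.5. Define

$$I_*=\inf_{t\in J}L(t)^2I\big(c/L(t)\big),\qquad\theta=(\eta/I_*)^{2/3},\qquad\kappa=I_*\,\tau_*^{3/2}.\tag{4.1}$$

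Thus $\theta<\tau_*$ if and only if $\eta<\kappa$.

We use the functional form of Lévy's modulus of continuity. It is usually stated on $[0,1]$, and the version below follows by rescaling.

**RESULT 4.1** (Mueller [17], de Acosta [1]). Let $W$ be a Brownian motion. Almost surely, for every $R$ and every nondegenerate compact interval $J'$, the sets

$$\Big\{x\mapsto\frac{W(t+bx)-W(t)}{\sqrt{2b\log(1/b)}}:\ t\in J'\Big\}$$

converge as $b\downarrow0$ to the restriction of $K_1$ to $[-R,R]$, in the Hausdorff metric of $C[-R,R]$.

Realize the errors as

$$\epsilon_i=\sqrt n\,\Big[W\Big(\frac{i+1/2}{n}\Big)-W\Big(\frac{i-1/2}{n}\Big)\Big].$$

By Brownian scaling and a union bound, for each $j$ and $R$,

$$\sup\big\{|W(t')-W(t)|:\ |t-T_j|\le\ell\log n,\ |t'-t|\le R\ell\big\}=o\big(\sqrt{\ell\log n}\big)\tag{4.2}$$

in probability. In fact the supremum is $O_P(\sqrt{\ell\log\log n})$. Our conclusions concern convergence in probability. Passing to subsequences, we may therefore assume that (4.2) and $c_n\to c$ hold almost surely.

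Extend $Y$ to the line so that $Y'$ is even and $2$-periodic. By symmetry, the solution on the line restricts to the solution with fixed end values. Put $Q_n=\Phi_{c_n}(u_t)$, which has the sign of $u_t$. For $t\in J$ and $\beta>0$, the classical datum

$$U_n^{t,\beta}(x)=\beta^{-2}\int_t^{t+\beta x}\big(Y(r)-f_n(t)\big)\,dr$$

has flux $q(x,s)=Q_n(t+\beta x,\beta^2s)$.

**LEMMA 4.2.** Almost surely, the following hold in $\mathcal B$ along every subsequence, for all $t_n\to t$ in $J$.

(i) $U_n^{T_j,\ell}$ converges to the noiseless datum of the $j$-th pulse, up to a linear function.

(ii) If $\min_j|t_n-T_j|/\ell\to\infty$, a subsequence of $U_n^{t_n,\ell}$ converges to $-L(t)x^2/2+h$ with $h\in K_\eta$. If also $|t_n-T_j|\le\ell\log n$ for some $j$, then $h=0$.

(iii) If $\beta_n/\ell\to\infty$ and $\beta_n^2\le\ell$, then $U_n^{t_n,\beta_n}\to-L(t)x^2/2$.

(iv) For each $h\in K_\eta$ and each nondegenerate compact interval $J'\subset J$ containing no $T_j$, there are $t_n'\in J'$ with $U_n^{t_n',\ell}+L(t_n')x^2/2\to h$.

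*Proof.* Let $\ell\le\beta\le\ell^{1/2}$, and fix $\delta>0$ such that $f$ is $C^1$ on the closed $2\delta$-neighborhood of $J$. Lévy's modulus gives $\max_i|\epsilon_i|=O(\sqrt{\log n})$. It also shows that the integral of the interpolated errors over an interval equals $n^{-1/2}$ times the increment of $W$, up to $O(\sqrt{\log n}/n)$.

Since $f_n$ has uniformly bounded variation near $J$, for $|\beta x|\le\delta$ we obtain

$$\begin{aligned}U_n^{t,\beta}(x)={}&\beta^{-2}\int_t^{t+\beta x}\big(f(r)-f(t)\big)\,dr\\&+\frac\ell\beta\sum_j\int_0^x\Big[G_j\Big(\frac{t+\beta y-T_j}\ell\Big)-G_j\Big(\frac{t-T_j}\ell\Big)\Big]dy\\&+\frac{\sigma}{\sqrt n\,\beta^2}\big(W(t+\beta x)-W(t)\big)+O\Big(\frac{\sqrt{\log n}}{n\ell^2}\Big).\end{aligned}$$

The first term is $O(x^2)$, and equals $-L(t)x^2/2+o(1)$ on compact sets, uniformly in $t$. The second is $O(|x|\ell/\beta)$. The third is $O((\ell/\beta)^{3/2}(1+|x|))$, by Lévy's modulus and (2.2). The remainder tends to zero.

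For $|\beta x|>\delta$ we have $|U_n^{t,\beta}(x)|\le Cx^2\sqrt{\log n}$. This region contributes $O(\ell\sqrt{\log n})=o(1)$ to the norm. It therefore suffices to prove locally uniform convergence, and (iii) follows at once.

Let $\beta=\ell$. The $j$-th pulse term tends to zero when $|t-T_j|/\ell\to\infty$. Since $\log(1/\ell)\sim\frac13\log n$,

$$\frac{\sigma}{\sqrt n\,\ell^2}\sqrt{2\ell\log(1/\ell)}\longrightarrow\sqrt\eta.$$

Result 4.1 and (4.2) now give (i), (ii) and (iv). □

**THEOREM 4.3.** Under the assumptions of Section 2, the following statements hold for fixed $s>0$, with probability tending to one.

(i) If $s<\theta$, every $\mathcal T(r)$ with $0<r\le s\ell^2$ contains a point farther than $\ell\log n$ from all the $T_j$.

(ii) If $s>\tau_j$, no $\mathcal T(r)$ with $s\ell^2\le r\le\ell$ contains a point within $\ell\log n$ of $T_j$.

(iii) If $\theta<s<\tau_*$, then $\mathcal T(s\ell^2)$ consists of exactly $m$ points, located at $T_j+\ell\,(x_j(s)+o_P(1))$.

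Consequently the probability of recovery tends to $1$ if $\eta<\kappa$, and to $0$ if $\eta>\kappa$.

*Proof.* Fix a sample path for which Lemma 4.2 holds. Theorem 3.2 turns each convergence in that lemma into convergence of the fluxes.

(i) Choose $t_*\in J$ with $L(t_*)^2I(c/L(t_*))s^{3/2}<\eta$. Lemma 3.6 supplies $h\in K_\eta$ with $q(0,s)>0$ on the slope $-L(t_*)$. By continuity, there are $\delta\in(0,\frac12\min_J L)$ and a nondegenerate compact interval $J'\subset J$, containing no $T_j$, such that $q(0,s)\ge2\delta$ on every slope $-L(t)$ with $t\in J'$.

Apply Lemma 4.2(iv) to $h$ and to $0$. For large $n$, any fixed subinterval of $J'$ then contains a point where $Q_n(\cdot,s\ell^2)\ge\delta$, and another where $Q_n(\cdot,s\ell^2)\le-\delta$.

Suppose that $u(\cdot,r)$ has no local minimum in $J'$ for some $r\le s\ell^2$. It is then monotone on one of the two halves of $J'$, say $[t_0-d,t_0+d]$. For one choice of sign, $\pm Q_n(\cdot,r)\le0$ there. Also $|Q_n|\le\sup|Y'|\le n^2$ everywhere. Compare $\pm Q_n$, for times $r'\ge r$, with the convex solution of the heat equation

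$$n^2e^{(r'-r)/\ell^2}\,\frac{\cosh((t-t_0)/\ell)}{\cosh(d/\ell)}.$$

This gives $\pm Q_n(t,s\ell^2)\le o(1)$ for $|t-t_0|\le d/2$, uniformly in $r$, which is a contradiction.

(ii) Otherwise, along a subsequence, $Q_n(t_n,r_n)=0$ with $|t_n-T_j|\le\ell\log n$ and $s\ell^2\le r_n\le\ell$. After a further extraction there are three cases.

- If $r_n/\ell^2\to\infty$, Lemma 4.2(iii) with $\beta_n^2=r_n$ gives $Q_n(t_n,r_n)\to-L(T_j)$.
- If $r_n/\ell^2$ converges and $|t_n-T_j|/\ell\to\infty$, Lemma 4.2(ii) gives the same limit.
- If $r_n/\ell^2\to s'$ and $(t_n-T_j)/\ell\to x$, the limit is the flux of the noiseless pulse at $(x,s')$. It is negative because $s'\ge s>\tau_j$.

Each case is a contradiction.

(iii) We claim that there is an $R$ such that, for large $n$, $Q_n(t,s\ell^2)<0$ whenever $t\in J$ and $\min_j|t-T_j|\ge R\ell$. Otherwise Lemma 4.2(ii) would produce $t\in J$ and $h\in K_\eta$ with $q(0,s)\ge0$ on the slope $-L(t)$. By Lemma 3.6(i), this contradicts $s>\theta$.

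Enlarge $R$ so that $(-R,R)$ contains both zeros of every noiseless pulse at time $s$. By Lemmas 4.2(i) and 3.5, the function $x\mapsto Q_n(T_j+\ell x,s\ell^2)$ eventually has exactly two zeros in $[-R,R]$, with signs $-,+,-$. The left zero is the only local minimum of the profile there, and it tends to $x_j(s)$.

If $\eta<\kappa$, part (iii) gives recovery. If $\eta>\kappa$, choose $s\in(\tau_*,\theta)$. Then (i) excludes all times up to $s\ell^2$, and (ii) excludes the rest. □

The theorem shows that the tuning of [6] has the same threshold as the heat equation, for every waveform, since both have $c=\infty$.

## 5. Application to the choice of diffusivity.

We now compute the constants, with $L=1$ and pulses of unit mass. The limit $c\downarrow0$ is governed by a linear problem.

Let $U_0=-x^2/2+\int_0^x\xi$, with $\xi\in L^2+L^\infty$. Let $V$ solve the heat equation separately on $x>0$ and $x<0$, with initial value $U_0$ and $V(0,s)=0$. By reflection, the jump of $V_x$ at the origin is

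$$\Delta(s)=2\int p_s(x)\operatorname{sgn}(x)\,\xi(x)\,dx-4\sqrt{s/\pi}.\tag{5.1}$$

We write $U^c,q^c$ for the solution and flux with tuning $c$.

**LEMMA 5.1.** Let $s_1>0$.

(i) If $q^0(0,s_1)=0$, then $\Delta(s_1)\ge0$.

(ii) Suppose that $U_0$ is concave on each half-line and $\Delta>0$ on $(0,s_1]$. Then $U^0=V$ up to time $s_1$. Moreover, for all small $c>0$, $q^c(\cdot,s_1)$ is positive somewhere.

*Proof.* (i) Recall that $q^0\le0$. Suppose that $q^0(0,s_0)<0$ for some $s_0\in(0,s_1)$. Then $q^0(\cdot,s_0)\le-\delta$ on $[-\delta,\delta]$ for some $\delta>0$.

On $[-\delta,\delta]\times[s_0,s_1]$, classical approximations satisfy $q^k\le q^0+\varepsilon_k$ with $\varepsilon_k\to0$. They therefore lie below the convex solution of the heat equation

$$\varepsilon_k-\delta e^{-\omega^2(s-s_0)}\cos\omega x,\qquad\omega=\pi/(2\delta).$$

In the limit $q^0(0,s_1)<0$, contrary to hypothesis. Hence $U^0(0,s)=0$ for $s\le s_1$.

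Since $U^0$ is a subsolution of the heat equation, $U^0\le V$ on both half-lines up to time $s_1$. For $0<s<s_1$ and small $r>0$,

$$0=U^0(0,s+r)\le\big(P_rV(\cdot,s)\big)(0)=\Delta(s)\sqrt{r/\pi}+O(r).$$

Thus $\Delta(s)\ge0$. Let $s\uparrow s_1$.

(ii) On either half-line, $V_x$ is the heat evolution of an even reflection of the monotone function $U_0'$. So $V$ remains concave on each half-line, and $V_s=\Phi_c(V_{xx})$ for $x\ne0$ and every $c$.

Let $\tilde U$ be a classical solution with $\|\tilde U_0-U_0\|\le\varepsilon$, and put $H=2\varepsilon e^{7s}(1+x^4)$. The function $V-\tilde U-H$ is negative at $s=0$ and for large $|x|$. Consider a first point, with $s\le s_1$, where it reaches zero. This point is not at $x=0$, where $V$ has a convex corner. At any other point we would have

$$V_s=\Phi_c(V_{xx})\le\Phi_c(\tilde U_{xx})+H_{xx}<\tilde U_s+H_s,$$

which is impossible at a first zero. Passing to the limit gives $U^0\ge V$.

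Because $q^0\le0$, it follows that $U^0(0,s)=0$. The subsolution property then gives $U^0\le V$.

Finally, $V(\cdot,s_1)$ is not concave, so neither is $U^c(\cdot,s_1)$ for small $c$. Apply Lemma 3.3(iii). □

**THEOREM 5.2.** $I(\infty)=8\sqrt{2\pi}$, and $\lim_{c\downarrow0}I(c)=8\sqrt{2/\pi}=I(\infty)/\pi$.

*Proof.* For the heat equation, $q(0,1)=-1-\int h'p_1'$. Hence $I(\infty)=(\int (p_1')^2)^{-1}=8\sqrt{2\pi}$.

For the upper bound at $c\downarrow0$, take $h'=A\operatorname{sgn}(x)p_1(x)$ with $A>4\sqrt2$. The datum is concave on each half-line, and

$$\Delta(s)=2Ap_{1+s}(0)-4\sqrt{s/\pi}>0\qquad(0<s\le1).$$

Lemma 5.1(ii) and a translation give $I(c)\le A^2/\sqrt{8\pi}$ for small $c$. Let $A\downarrow4\sqrt2$.

For the lower bound, take $c_k\downarrow0$ and nearly optimal $h_k$. By compactness, a subsequence converges in $\mathcal B$ to some $h$ with $\int(h')^2\le\liminf I(c_k)$. Theorem 3.2 gives $q^0(0,1)=0$ for this $h$. By Lemma 5.1(i), (5.1) and the Cauchy–Schwarz inequality,

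$$\frac4{\sqrt\pi}\le2(8\pi)^{-1/4}\Big(\int (h')^2\Big)^{1/2}.$$

Thus $\int(h')^2\ge8\sqrt{2/\pi}$. □

A *rectangular burst of rate* $\rho>1$ has $G'=\rho$ on an interval of length $1/\rho$, and $G'=0$ elsewhere. Thus $\rho$ is the ratio of the secretion rate to the rate of decline. Define positive numbers $\lambda_\infty,\lambda_0$ by

$$\operatorname{erf}\lambda_\infty=\frac1\rho,\qquad\sqrt\pi\,\lambda_0e^{\lambda_0^2}(1+\operatorname{erf}\lambda_0)=\frac1{\rho-1}.\tag{5.2}$$

**THEOREM 5.3.** (i) For an instantaneous pulse, $\tau(\infty)=1/(4\pi)$ and $\lim_{c\downarrow0}\tau(c)=\pi/16$.

(ii) For a rectangular burst, $\tau(\infty)=(4\rho\lambda_\infty)^{-2}$ and $\lim_{c\downarrow0}\tau(c)=(4\rho\lambda_0)^{-2}$.

*Proof.* Center the waveform at $0$. Then $q^c(\cdot,s)$ is even and unimodal, so its maximum is at $0$.

(i) For the heat equation, $q(0,s)=p_s(0)-1$, which gives $\tau(\infty)$.

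Up to a linear function, the datum has $\xi=\frac12\operatorname{sgn}x$, so $\Delta(s)=1-4\sqrt{s/\pi}$. Lemma 5.1(ii) gives $\liminf\tau(c)\ge\pi/16$. If $\tau(c_k)>s$ along a sequence $c_k\downarrow0$, then $q^0(0,s)=0$. Lemma 5.1(i) then gives $s\le\pi/16$.

(ii) Put $w=1/(2\rho)$. For the heat equation, $q(0,s)=\rho\operatorname{erf}(w/(2\sqrt s))-1$, which gives $\tau(\infty)$.

For $c=0$ we use Neumann's solution of the Stefan problem (Carslaw and Jaeger [5]). Put $\gamma(s)=w-2\lambda_0\sqrt s$, which vanishes at $s_0=(4\rho\lambda_0)^{-2}$. For $s\le s_0$, let $\hat q=0$ on $|x|\le\gamma(s)$, and elsewhere let

$$\hat q(x,s)=-\frac{\operatorname{erf}\big((|x|-w)/(2\sqrt s)\big)+\operatorname{erf}\lambda_0}{1+\operatorname{erf}\lambda_0}.$$

Equation (5.2) says that $(\rho-1)\gamma'=\hat q_x(\gamma+,s)$. Hence $\hat v=\hat q+(\rho-1)\mathbf 1_{\{|x|<\gamma\}}$ satisfies $\hat v_s=\hat q_{xx}$ in distributions, with initial value $U_0''$.

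The function $\hat U=U_0+\int_0^s\hat q$ therefore has $\hat U_{xx}=\hat v$ and $\hat U_s=\Phi_0(\hat U_{xx})$ almost everywhere, and these derivatives are bounded. For $c>0$, the difference $U^c-\hat U$ satisfies (3.3) almost everywhere, with $b$ bounded below. The maximum principle for strong solutions (Lieberman [13, Chapter VII]) gives

$$|U^c-\hat U|\le s\,\Phi_c(\rho-1)\longrightarrow0\qquad(c\downarrow0).$$

So $U^0=\hat U$ up to time $s_0$.

This function is not concave before $s_0$, so $\liminf\tau(c)\ge s_0$ by Lemma 3.3(iii). It is concave at $s_0$, so $q^0(0,s)<0$ for $s>s_0$ by Lemma 3.3(ii). Theorem 3.2 gives $\limsup\tau(c)\le s_0$. □

The next theorem covers all intermediate tunings. Its test noise is the triangular function, familiar as the optimal boundary kernel of Cheng, Fan and Marron [8].

**THEOREM 5.4.** For every $g$ as in Section 2.1 and every $c\in(0,\infty]$, the lifetime of an instantaneous pulse satisfies

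$$I(c)\,\tau(c)^{3/2}\le\frac9{16}.$$

*Proof.* Consider the true and false profiles

$$u_0^T=\tfrac12\operatorname{sgn}x-x,\qquad u_0^F=\tfrac12\operatorname{sgn}(x)\big(\tfrac32-|x|\big)_+-x.$$

The noise in the second has energy $\frac12\int_0^{3/2}(\frac32-x)^2dx=\frac9{16}$. Both profiles are odd, and $u_0^F\ge\frac32u_0^T$ on $x>0$.

These properties are preserved by $P_\varepsilon$. Let $u^T,u^F$ be the classical solutions starting from the smoothed profiles. Since $u^T_x$ is even and unimodal, $u^T_{xx}\le0$ on $x>0$. There the function $y=\frac32u^T$ satisfies

$$y_s=g\Big(\frac{2y_x}{3c}\Big)y_{xx}\le g\Big(\frac{y_x}c\Big)y_{xx},$$

because $g(2z/3)\ge g(z)$ for every real $z$.

Both $y$ and $u^F$ vanish at $x=0$. As $g$ is Lipschitz and $y_{xx}$ is bounded, the comparison principle gives $u^F\ge y$ on $x>0$. Therefore

$$u^F_x(0,s)\ge\tfrac32u^T_x(0,s).$$

The unsmoothed true datum is not concave, so $\tau(c)>0$ by Lemma 3.3(iii). For $s<\tau(c)$ and small $\varepsilon$, the right side above is positive. Letting $\varepsilon\downarrow0$ shows that the false datum has $q(0,s)\ge0$. Lemma 3.6(i) gives $I(c)s^{3/2}\le9/16$. Let $s\uparrow\tau(c)$. □

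**TABLE 1.** Constants for unit slope and unit pulse mass.

| | Heat equation, or the tuning of [6] | Limit $c\downarrow0$ |
|---|---|---|
| Cost of a false pulse | $8\sqrt{2\pi}$ | $8\sqrt{2/\pi}$ |
| Lifetime, instantaneous pulse | $1/(4\pi)$ | $\pi/16$ |
| $\kappa$, instantaneous pulse | $\sqrt2/\pi$ | $\pi\sqrt2/8$ |
| Lifetime, rectangular burst | $(4\rho\lambda_\infty)^{-2}$ | $(4\rho\lambda_0)^{-2}$ |

When $\kappa(\infty)>0$, define the *efficiency* $e(c)=\kappa(c)/\kappa(\infty)$. By Theorem 4.3, it is the threshold value of $n/\log n$ for linear smoothing divided by that for selective smoothing.

**COROLLARY 5.5.** Under the assumptions of Section 2:

(i) If all pulses are instantaneous, then $\lim_{c\downarrow0}e(c)=\pi^2/8=1.2337\ldots$.

(ii) If, in addition, $L$ is constant on $J$, then $e(c)\le9\pi/(16\sqrt2)=1.2495\ldots$ for all $g$ and $c$.

(iii) If each pulse is rectangular, with secretion rate $\rho L(T_j)$ for a common $\rho>1$, then

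$$\lim_{c\downarrow0}e(c)=\frac1\pi\Big(\frac{\lambda_\infty}{\lambda_0}\Big)^3.$$

This expression tends to $\pi^2/8$ as $\rho\to\infty$, and to $1/\pi$ as $\rho\downarrow1$.

*Proof.* By scaling, $\tau_j=(\mu_j/L(T_j))^2\,\tau(c/L(T_j))$, where $\tau$ refers to the normalized waveform. As $c\downarrow0$, the ratio $c/L(t)$ tends to zero uniformly on $J$. Substitute Theorems 5.2–5.4 into (4.1).

As $\rho\to\infty$, (5.2) gives $\lambda_\infty\sim\sqrt\pi/(2\rho)$ and $\lambda_0\sim1/(\sqrt\pi\rho)$. As $\rho\downarrow1$, both $\lambda_\infty^2$ and $\lambda_0^2$ are asymptotic to $\log(1/(\rho-1))$. □

Numerically, the efficiency in (iii) is about $0.56$, $0.75$, $1.00$ and $1.11$ at $\rho=1.25$, $2$, $5$ and $10$. Strong selectivity thus breaks even when secretion is about five times as fast as the decline.

Theorem 4.3(iii) also gives the bias of the reported onset. Take an instantaneous pulse with unit slope and mass. Under the tuning of [6],

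$$x_j(s)=-\sqrt{2s\log\big(1/(4\pi s)\big)},$$

so the onset is reported early by a multiple of $\ell$. For $c=0$ and $s<\pi/16$, Lemma 5.1(ii) gives $q^0=-\operatorname{erf}(|x|/(2\sqrt s))$, which is negative for $x\ne0$. Hence $x_j(s)\to0$ as $c\downarrow0$, and this leading bias disappears.

## 6. Summary.

For finitely many weak pulses on a declining stretch with Gaussian errors, selective smoothing proposes the correct pulse set when the normalized noise level $\eta$ is below $\kappa$, and fails to do so when it is above. A scale parameter taken from the largest observed slope is inflated by the noise, and leaves the threshold of linear smoothing unchanged. A small fixed scale parameter improves the threshold for instantaneous pulses and worsens it for sufficiently slow rectangular bursts.

These are asymptotic results for the continuous equation. They do not cover a particular finite-difference scheme or a record of a given length, and $\kappa$ is the threshold of this algorithm, not a minimax bound over all detectors. For instantaneous pulses on a linear decline, the supremum of the efficiency over our class lies between $\pi^2/8$ and $9\pi/(16\sqrt2)$. We have not determined its exact value.
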